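# Collapsing Classes via Negative Pairs Alone: The Critical Width of Modular Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duan, Yu, and Príncipe train the hidden module of a classifier with objectives that only push apart examples from different classes. Nothing in these objectives pulls a class together. We ask when local optimization does so anyway, and find that the answer depends on the width $d$ of the interface between the modules. Consider free features on the unit sphere, $K$ classes of arbitrary sizes, and a convex pair penalty of stiffness $s$, such as $e^{st}$. We prove that every second-order stationary point is a global minimizer with collapsed classes once $d>s(K-1)+K+2$. In particular, $2K+2$ units suffice for the contrastive and squared-error objectives of Duan et al., at every sample size. For $K\ge3$, our bound is optimal over such penalties up to an additive $K+3$. For the exponential penalty itself, spurious minima built from finite affine planes show that the critical width is $(1+o(1))\,s(K-1)$ as $s/K\to\infty$. With a ReLU interface, no width suffices.

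## I. Introduction

Modular learning trains a classifier in two stages. In the framework of [1], an input module first optimizes a proxy objective built from pairwise kernel values. It is then frozen, and a linear output module is fitted to its features. The optimality condition of [1] involves only *negative pairs*, that is, pairs of examples with different labels. This leads to the negative-only objectives CTS-NEO and NMSE-NEO.

Under these objectives, two examples of the same class do not interact. A class could therefore remain scattered, with each piece held in place by the repulsion of other classes. The second stage cannot repair such a failure, because the input module is frozen. So we ask: *how wide must the interface be for repulsion alone to assemble the classes?*

General results on low-rank optimization give widths that grow with the sample size. The known landscape theorem for the supervised contrastive loss uses positive pairs and restricts the temperature (Sec. V). We show that the required width is essentially the number of classes times the inverse temperature.

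Our contributions are the following.

- We prove that a negative-only objective has no spurious second-order stationary points above width $s(K-1)+K+2$. There is no assumption on the sample size, the class proportions, or the temperature. (Sec. III)
- We prove that the leading term, including its constant, is optimal for every $K\ge3$. At the spurious minima we construct for this purpose, no linear output module has lower cross-entropy than uniform guessing. (Sec. IV-A)
- We show that the nonlinearity matters. Width removes the spurious minima of the tanh kernel, but not those of the ReLU kernel. (Sec. IV-B)

## II. Notations and Background

### A. Notations

There are $n$ examples with labels $y_i\in\{1,\dots,K\}$, where $K\ge2$ and every class is nonempty. The set of ordered pairs $(i,j)$ with $y_i\ne y_j$ is $\mathcal N$. Example $i$ has a unit feature vector $u_i\in\mathbb R^d$, where $d\ge2$. We write
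$$U=(u_1,\dots,u_n),\qquad t_{ij}=\langle u_i,u_j\rangle,\qquad \rho=\frac1{K-1}.$$
We call $U$ *collapsed* if $u_i=u_j$ whenever $y_i=y_j$.

### B. Negative-Only Objectives

In [1], $u_i$ is the normalized activation vector that enters the output layer. With tanh it can be any point of the sphere $\mathbb S^{d-1}$. With ReLU it must also be nonnegative. We work on the whole sphere unless ReLU is mentioned. As in the unconstrained features model [4], we treat the features as the optimization variables.

A *penalty* is a function $f\in C^2[-1,1]$ with $f'(-1)\ge0$ and $f''>0$. Its negative-only objective, to be minimized, is
$$\mathcal E(U)=\frac12\sum_{(i,j)\in\mathcal N}f(t_{ij}).$$
Up to sign and scale, CTS-NEO has $f(t)=e^t$, and NMSE-NEO with the tanh kernel has $f(t)=(1+t)^2$.

We call $U$ *stable* if the gradient of $\mathcal E$ on $(\mathbb S^{d-1})^n$ vanishes at $U$ and the Hessian is positive semidefinite. Every local minimizer is stable.

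A *trap* is a critical point that is not a global minimizer and whose Hessian is positive definite modulo common rotations of all features. A trap is a local minimizer, and its rotation orbit attracts an open set of initializations under gradient flow.

The *critical width* $d^\star(K,f)$ is the least $d_0\ge2$ such that, for all $d\ge d_0$ and all class sizes, every stable point is a global minimizer.

## III. Provably Trainable Negative-Only Learning

### A. Set-Up and an Idea

Separating the negative pairs does not force collapse in general. Take ReLU features and two classes with two examples each. The configurations
$$(e_1,e_2;\,e_3,e_4)\qquad\text{and}\qquad(e_1,e_1;\,e_3,e_3)$$
both put every negative pair at the largest possible distance. With losses $\ell_\pm(t)=\mp t$ and regularizer $\|w\|^2$, the best output module has objective value $-\|u_1+u_2-u_3-u_4\|^2/64$. This equals $-1/16$ for the first configuration and $-1/8$ for the second. Hence [1, Theorem IV.1], as stated for general feature maps, needs an extra hypothesis such as collapse. We do not use that theorem.

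On the whole sphere, this failure does not occur at global minimizers. All proofs are in the Appendix.

**Proposition III.1.** *For every penalty, every $d\ge2$, and all class sizes, every global minimizer of $\mathcal E$ is collapsed.*

The difficulty lies in the other stable points. All members of a class move in the same convex potential. At a critical point, those that it presses outward against the sphere must coincide, so there are at most $K$ such locations. We perturb the remaining features orthogonally to these locations, moving different classes in negatively correlated directions. Per unit of repulsive force, this gains about $1/(K-1)$. If the penalty has curvature at most $s$ times its slope, it costs about $s/(d-K)$.

### B. Main Result

Let $s>0$. A penalty has *stiffness at most $s$* if, for some $\gamma\in[0,1]$,
$$(1+\gamma t)f''(t)\le s f'(t)\qquad\text{for all }t\in[-1,1].\tag{1}$$

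**Theorem III.2.** *Let $f$ have stiffness at most $s$, and suppose that*
$$d>s(K-1)+K+2.$$
*Then, for all class sizes, every stable point of $\mathcal E$ is a collapsed global minimizer. This minimizer is unique up to an orthogonal transformation.*

### C. Applicability of the Main Result

*1) Objectives:* The penalties $e^{st}$ and $\log(1+e^{st+b})$ satisfy (1) with $\gamma=0$. The penalty $(1+t)^2$ satisfies it with $\gamma=s=1$. Thus CTS-NEO and NMSE-NEO both have
$$d^\star\le 2K+2.$$
For ten classes, 22 tanh units suffice.

*2) Networks:* Suppose that, near some weight vector, the map from weights to training features is $C^2$ with surjective differential. The gradient and Hessian conditions on the weights then imply those on the features, by the chain rule. Under the width condition of Theorem III.2, every second-order stationary weight vector of this kind is globally optimal.

### D. From Landscape to Training

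**Corollary III.3.** *Under the assumptions of Theorem III.2, let $f$ be real-analytic on $[-1,1]$. Then gradient flow on the features converges to a collapsed global minimizer from almost every initialization. Moreover:*

1. *If $K=2$, the two classes become antipodal.*
2. *If the classes have equal sizes, they become the vertices of a regular simplex. Optimizing the output module on these frozen features then gives the end-to-end optimal value of softmax cross-entropy plus any nondecreasing function of the Frobenius norm of the output weights.*

## IV. Traps Below the Critical Width

### A. The tanh Kernel

**Theorem IV.1.** *Let $K\ge3$. In each of the following cases, there are equal class sizes for which $\mathcal E$ has a trap that is not collapsed.*

- *(a) $2\le d<s(K-1)$, and $f$ is a suitable real-analytic penalty of stiffness at most $s$.*
- *(b) $f(t)=e^{st}$ and $d=q^2$, where $q\ge625K$ is prime and $s(K-1)\ge\big(1+25\sqrt{K/q}\big)\,d$.*
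- *(c) $f(t)=e^t$ and $d=K-1$.*

Theorem III.2 and part (a) give, for all $K\ge3$ and $s>0$,
$$s(K-1)\ \le\ \sup_{f\text{ of stiffness}\,\le s}d^\star(K,f)\ \le\ s(K-1)+K+3.$$

Part (b) shows that the leading term is attained by the usual contrastive penalty. Fix $\varepsilon\in(0,1/2)$. When $s/K$ is large, the prime number theorem gives a prime $q$ with $q^2/(s(K-1))\in[1-2\varepsilon,1-\varepsilon]$, and this prime satisfies (b). Hence, uniformly in $K\ge3$,
$$d^\star(K,e^{st})=(1+o(1))\,s(K-1)\qquad\text{as }s/K\to\infty.$$

Part (c) places the critical width of CTS-NEO between $K$ and $2K+2$.

**Remark:** In the traps of (a) and (b), every class has mean zero. By (6) in the Appendix, every linear output module then has cross-entropy at least $\log K$.

### B. The ReLU Kernel

**Proposition IV.2.** *Restrict the features to nonnegative unit vectors. For $K=3$, every $d\ge3$, and all class sizes, CTS-NEO has a local, nonglobal minimizer at which two different classes coincide.*

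## V. Related Work

### A. Pairwise Learning and Neural Collapse

The follow-up [2] to [1] characterizes optimal hidden modules for two classes, with collapse as an explicit part of the optimality condition. The simplex geometry was observed in [3]. Its optimality for cross-entropy, which we use in Corollary III.3, is known [5], [6]. Yaras et al. [7] analyze the cross-entropy landscape with normalized features.

The closest landscape result is due to Behnia and Thrampoulidis [8]. They treat the supervised contrastive loss, which includes positive pairs, and relax the sphere to a ball. They prove that local minima are global if $d>K$ and the inverse temperature is below $\frac12\log\frac{n-1}{n_{\max}-1}$, where $n_{\max}$ is the largest class size. On a ball, no feature can be pressed inward at a stationary point. On the sphere it can, and such features are the source of our traps.

### B. Synchronization on Spheres

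Particles that attract each other through an increasing convex function of their inner products synchronize on every connected graph when $d\ge3$ [9], [10]. This does not cover our problem, even for $K=2$. Reflecting one class turns repulsion into attraction, but through the concave function $-f(-t)$.

We borrow the technique of averaging the Hessian over projected common directions from [10]–[12]. Our additions are the sign classification of features by their class potential, the restriction to a subspace orthogonal to at most $K$ features, and the negative correlation between classes.

### C. Low-Rank Optimization

For generic linear costs on Gram matrices, width about $\sqrt{2n}$ removes spurious stable points [13], and this is essentially necessary in general [14]. The final step of our proof, from rank deficiency to global optimality, is the standard argument of [15]. The configuration in Theorem IV.1(b) adapts the construction of mutually unbiased bases from nets by Wocjan and Beth [16]. Our contribution there is the proof of stability.

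## VI. Conclusions

Repulsion between classes is enough to collapse each class, and local optimization finds this solution when the interface is wide enough. For $K\ge3$ and penalties of stiffness $s$, the worst-case critical width is $s(K-1)+O(K)$, independently of the sample size.

Our results concern free features, or networks at points of full Jacobian rank. We have not determined the critical width of $e^{st}$ when $s/K$ stays bounded, nor a matching lower bound for two classes. The objective AL-NEO of [1] is not a sum of pair penalties and is not covered.

## Appendix

Put $w_{ij}=f'(t_{ij})$ for $(i,j)\in\mathcal N$, and $w_{ij}=0$ otherwise. For a negative pair, $w_{ij}\ge0$, and equality is possible only if $u_i=-u_j$. A configuration is critical exactly when
$$\sum_j w_{ij}u_j=\mu_i u_i\quad\text{for all }i,\qquad\text{where }\mu_i=\sum_jw_{ij}t_{ij}.\tag{2}$$
For tangent vectors $v_i\perp u_i$, differentiating twice along $(u_i+\varepsilon v_i)/\|u_i+\varepsilon v_i\|$ gives the Hessian
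$$H(v)=\sum_{(i,j)\in\mathcal N}\Big[w_{ij}\langle v_i,v_j\rangle+\tfrac12f''(t_{ij})\big(\langle v_i,u_j\rangle+\langle u_i,v_j\rangle\big)^2\Big]-\sum_i\mu_i\|v_i\|^2.\tag{3}$$
The *potential* of class $a$ is
$$\Phi_a(z)=\sum_{j:\,y_j\ne a}f(\langle z,u_j\rangle).$$
It is convex on the unit ball.

### 1. Proving Proposition III.1

Suppose that class $a$ contains features $u\ne u'$ at a global minimizer. The part of $\mathcal E$ involving this class is $\sum_{y_i=a}\Phi_a(u_i)$. So $u$ and $u'$ both minimize $\Phi_a$ on the sphere, and moving the whole class to either point gives another global minimizer.

Let $z$ be any feature of another class. Put $A=f'(\langle z,u\rangle)$ and $A'=f'(\langle z,u'\rangle)$. Then $A+A'>0$, since $z$ cannot be antipodal to both points. Subtracting the conditions (2) for $z$ at the two new minimizers gives
$$Au-A'u'=cz$$
for some scalar $c$. Inner products with $u-u'$ and $u+u'$ yield
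$$(A+A')(1-\langle u,u'\rangle)=c\langle z,u-u'\rangle,\qquad (A-A')(1+\langle u,u'\rangle)=c\langle z,u+u'\rangle.$$
By the first identity, $c$ is nonzero and has the sign of $\langle z,u-u'\rangle$. This is also the sign of $A-A'$.

If $u'\ne-u$, the second identity gives $\langle z,m\rangle>0$ for every such $z$, where $m=(u+u')/2$. Therefore
$$\Phi_a(-m/\|m\|)<\Phi_a(m)\le\tfrac12\big(\Phi_a(u)+\Phi_a(u')\big).$$
If $u'=-u$, then $(A+A')u=cz$, so every such $z$ equals $\pm u$. By strict convexity, a unit vector $\xi\perp u$ satisfies
$$\Phi_a(\xi)=\Phi_a(0)<\tfrac12\big(\Phi_a(u)+\Phi_a(u')\big).$$
Both cases contradict the minimality of $u$ and $u'$. ∎

### 2. Proving Theorem III.2

**Lemma A.1.** *Under the assumptions of Theorem III.2, the features at a stable point span a subspace of dimension at most $K+1$.*

*Proof.* **Step 1: negative multipliers.** If $y_i=y_j=a$, then convexity and (2) give
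$$0\le\langle\nabla\Phi_a(u_i)-\nabla\Phi_a(u_j),\,u_i-u_j\rangle=(\mu_i+\mu_j)(1-t_{ij}).$$
So within each class, all features with $\mu_i<0$ coincide. Let $L$ be the orthogonal complement of all features with $\mu_i<0$. Its dimension $D$ is at least $d-K$, so
$$\rho(D-2)>s.\tag{4}$$

Write the projection of $u_i$ onto $L$ as $r_ip_i$, where $r_i\in[0,1]$ and $p_i\in L$ is a unit vector, chosen arbitrarily if $r_i=0$. Define
$$c_{ij}=\langle p_i,p_j\rangle,\qquad Y=\sum_{\mathcal N}w_{ij}r_ir_j,\qquad Z=\sum_{\mathcal N}w_{ij}r_ir_jc_{ij}.$$
Clearly $Y\ge0$. Taking the inner product of (2) with $r_ip_i$ and summing over $i$ gives $Z=\sum_i\mu_ir_i^2$. Since $r_i=0$ whenever $\mu_i<0$, we also have $Z\ge0$.

**Step 2: the perturbation.** Let $\omega\in\mathbb R^K$ be random, with $\mathbb E\,\omega_a^2=1$ and $\mathbb E\,\omega_a\omega_b=-\rho$ for $a\ne b$. For example, subtract the coordinate mean from a standard Gaussian vector and rescale. For $\xi\in L$, set
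$$v_i=\omega_{y_i}r_i\big(\xi-\langle\xi,p_i\rangle p_i\big).$$
This vector lies in $L$ and is orthogonal to $p_i$, so it is tangent at $u_i$.

Let a bar denote expectation over $\omega$ and summation over $\xi$ in an orthonormal basis of $L$. For a negative pair, with $c=c_{ij}$,
$$\overline{\|v_i\|^2}=(D-1)r_i^2,\qquad \overline{\langle v_i,v_j\rangle}=-\rho\,r_ir_j(D-2+c^2).$$
Moreover,
$$\langle v_i,u_j\rangle+\langle u_i,v_j\rangle=r_ir_j\big\langle\xi,\ \omega_{y_i}(p_j-cp_i)+\omega_{y_j}(p_i-cp_j)\big\rangle.$$
The vectors $p_j-cp_i$ and $p_i-cp_j$ have squared norm $1-c^2$ and inner product $-c(1-c^2)$. Hence
$$\overline{(\langle v_i,u_j\rangle+\langle u_i,v_j\rangle)^2}=2r_i^2r_j^2(1-c^2)(1+\rho c).$$
Substituting in (3), we obtain
$$\overline H=\sum_{\mathcal N}r_ir_j\Big[-\rho w_{ij}(D-2+c_{ij}^2)+f''(t_{ij})\,r_ir_j(1-c_{ij}^2)(1+\rho c_{ij})\Big]-(D-1)Z.\tag{5}$$

**Step 3: the curvature term.** The components of $u_i$ and $u_j$ in $L^\perp$ have inner product at least
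$$-\sqrt{(1-r_i^2)(1-r_j^2)}\ge-(1-r_ir_j).$$
Thus $1+t_{ij}\ge r_ir_j(1+c)$. A convex combination with $1\ge r_ir_j$ gives $1+\gamma t_{ij}\ge r_ir_j(1+\gamma c)$. It follows that
$$r_ir_j(1-c^2)\le r_ir_j(1-\gamma^2c^2)\le(1+\gamma t_{ij})(1-\gamma c).$$
By (1), the second term in the bracket of (5) is at most
$$s\,w_{ij}(1-\gamma c)(1+\rho c)\le s\,w_{ij}\big(1+(\rho-\gamma)c\big).$$
Stability now gives
$$0\le\overline H\le-\big(\rho(D-2)-s\big)Y-\big(D-1-s(\rho-\gamma)\big)Z.$$
Both coefficients in parentheses are positive, by (4) and $\rho\le1$. Hence $Y=0$.

**Step 4: the dimension.** Let $J=\{i:r_i>0\}$. The features outside $J$ lie in $L^\perp$, which has dimension at most $K$. This proves the lemma if $J$ is empty.

Suppose that $J$ meets at least two classes. Since $Y=0$, any two of its features from different classes are antipodal. All features in $J$ then lie on one line, and the lemma follows.

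Finally, suppose that $J$ is nonempty and lies in one class. Choose $i\in J$ and an example $j$ of another class. All features of the other classes lie in $L^\perp$, so (2) forces $\mu_i=0$. Also $w_{ij}>0$, because $u_i\ne-u_j$. Choose a unit vector $\xi\in L$ orthogonal to $p_i$. Set $v_i=\xi$ and $v_j=-\varepsilon\xi$, with all other $v_k$ zero. Then (3) gives
$$H(v)=-2\varepsilon w_{ij}+O(\varepsilon^2),$$
which contradicts stability for small $\varepsilon>0$. ∎

*Proof of Theorem III.2.* Since $d>K+1$, the lemma gives a unit vector $\xi$ orthogonal to all features. Taking $v_i=z_i\xi$ in (3), for arbitrary $z\in\mathbb R^n$, shows that
$$S=(w_{ij})-\operatorname{diag}(\mu)\succeq0.$$
Let $X$ be the Gram matrix of $U$. By (2), $SX=0$. Let $U'$ be any other configuration, with Gram matrix $X'$. Both Gram matrices have unit diagonal, so convexity gives
$$\mathcal E(U')-\mathcal E(U)\ge\tfrac12\sum_{\mathcal N}w_{ij}(X'_{ij}-X_{ij})=\tfrac12\operatorname{tr}\big(S(X'-X)\big)=\tfrac12\operatorname{tr}(SX')\ge0.$$
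Thus $U$ is a global minimizer, and it is collapsed by Proposition III.1.

If $U'$ is also a global minimizer, strict convexity forces $X'=X$ on $\mathcal N$. The remaining entries of both matrices equal 1 by collapse. So $X'=X$, which proves uniqueness. ∎

### 3. Proving Corollary III.3

Gradient flow of a real-analytic function on a compact real-analytic Riemannian manifold converges to a critical point. For almost every initialization, the Hessian at the limit is positive semidefinite. These are standard consequences of the Łojasiewicz and center-stable manifold theorems; see [10, Sec. 1] and [17, App. A]. Theorem III.2 then gives the convergence claim. Statement 1 holds because $f$ is strictly increasing.

Now let the classes have equal sizes. The average inner product between distinct members of a list of $K$ unit vectors is at least $-\rho$. By Jensen's inequality and strict convexity, a collapsed minimizer has all these inner products equal to $-\rho$. So it is a regular simplex $g_1,\dots,g_K$.

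For completeness we include the cross-entropy argument (cf. [5], [6]). Take any unit features, with class means $m_a$. Take any output module, with weight matrix $W$ whose rows $W_a$ have mean $\overline W$. Define the convex decreasing function
$$\psi(\delta)=\log\big(1+(K-1)e^{-\delta}\big).$$
By Jensen's inequality, an example has loss at least $\psi(\delta)$, where $\delta$ is its correct logit minus the mean of its other logits. When $\delta$ is averaged over the examples, the biases cancel. Hence
$$\text{cross-entropy}\ \ge\ \psi\Big(\rho\sum_a\langle W_a-\overline W,m_a\rangle\Big)\ \ge\ \psi\big(\rho\sqrt K\,\|W\|_F\big).\tag{6}$$
The simplex features attain the last value with zero biases and rows $\|W\|_F\,g_a/\sqrt K$. These rows have the same Frobenius norm as $W$. ∎

### 4. Proving Theorem IV.1

None of our configurations is collapsed, so none is a global minimizer, by Proposition III.1. It remains to check criticality and the Hessian.

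In (a) and (b), the classes have equal sizes. Each class is a set of unit vectors that is closed under negation and has second moment matrix $I/d$. Let $\mathbb E$ average over negative pairs $(u,u')$, with tangent vectors $v,v'$ and $t=\langle u,u'\rangle$.

On each class, split the tangent field as $v=v^++v^-$, where $v^+$ is even and $v^-$ is odd under $u\mapsto-u$. Put $V_\pm=\mathbb E\|v^\pm\|^2$, so that $\mathbb E\|v\|^2=V_++V_-$. Let $m_a$ now denote the mean of $v$ over class $a$, and put
$$Q=\frac1K\sum_a\|m_a\|^2\le V_+.$$

**Lemma A.2.** *If $v$ is orthogonal to all infinitesimal rotations, then*
$$\mathbb E\langle v,v'\rangle\ge-\rho Q,\qquad \mathbb E\langle v,u'\rangle^2=\frac{V_++V_-}d,$$
$$\mathbb E\big[t\langle v,v'\rangle\big]\ge-\frac{\rho V_-}d,\qquad \mathbb E\big[\langle v,u'\rangle\langle u,v'\rangle\big]\ge-\frac{\rho V_-}d.$$

*Proof.* The first claim follows from $\sum_{a\ne b}\langle m_a,m_b\rangle\ge-\sum_a\|m_a\|^2$. The second follows from the second moment assumption.

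Let $A_a$ be the mean of $vu^\top$ over class $a$. It depends only on $v^-$, and Bessel's inequality gives $\frac1K\sum_a\|A_a\|_F^2\le V_-/d$. The third expectation is the average of $\langle A_a,A_b\rangle_F$ over $a\ne b$, and is bounded like the first.

The fourth expectation is the average of $\operatorname{tr}(A_aA_b)$ over $a\ne b$. Orthogonality to rotations says that $\sum_aA_a$ is symmetric. Therefore
$$\sum_{a\ne b}\operatorname{tr}(A_aA_b)=\Big\|\sum_aA_a\Big\|_F^2-\sum_a\operatorname{tr}(A_a^2)\ge-\sum_a\|A_a\|_F^2.\qquad∎$$

**Proof of (a).** Let every class be $\{\pm e_1,\dots,\pm e_d\}$. This configuration satisfies (2) for every penalty. Its Hessian depends continuously on the values of $f'$ and $f''$ at $-1,0,1$, and on nothing else.

Substitute the values $f'=1$ and $f''=s$ at these three points. Then $\mu_i=0$. For $v$ orthogonal to rotations, Lemma A.2 gives
$$\frac{H(v)}{|\mathcal N|}\ge\Big(\frac sd-\rho\Big)V_++\frac{s(1-\rho)}d\,V_-.$$
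Both coefficients are positive, since $d<s(K-1)$ and $K\ge3$.

To approximate these values with a penalty, define
$$\chi(t)=e^{-\kappa(t-t^3)^2},\qquad f'(t)=\exp\Big(s\int_0^t\chi\Big).$$
Then $f$ is real-analytic and $0<f''=s\chi f'\le sf'$. As $\kappa\to\infty$, we have $f'\to1$ and $f''\to s$ at $-1,0,1$. So a large $\kappa$ gives a trap. ∎

**Proof of (b).** *Step 1: the configuration.* Index the $d=q^2$ coordinates by the points of the plane $\mathbb F_q^2$. Assign disjoint sets of $R=\lfloor q/K\rfloor$ directions to the classes. A line belongs to the class of its direction, and we discard lines with unassigned directions. Class $a$ consists of all vectors
$$u=\frac1{\sqrt q}\sum_{x\in\ell}\sigma_xe_x,\qquad \ell\text{ a line of class }a,\quad\sigma\in\{\pm1\}^\ell.$$
The lines of one direction partition the plane, so each class has second moment $I/d$.

Let $\Lambda=KRq$ be the number of lines. Put $M=(K-1)R$ and $\eta=\sqrt{K/q}$. Our assumptions give
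$$q/2\le M\le q,\qquad \eta\le1/25,\qquad \rho\le1/2,\qquad s/d\ge(1+25\eta)\rho.$$

Lines $\ell,\ell'$ of different classes meet in exactly one point $x$, so $t=\sigma_x\sigma'_x/q$. On negative pairs we therefore have
$$f'(t)=s\cosh(s/q)\,(1+\theta qt),\qquad \theta=\tanh(s/q)\in(0,1).$$
For fixed $u$, the average of $(1+\theta qt)u'$ over the other classes is $\theta u/q$. This proves (2).

Let $v$ be orthogonal to rotations, and put $\widetilde H=H(v)/\big(|\mathcal N|\,s\cosh(s/q)\big)$. By (3),
$$\widetilde H=\mathbb E\Big[(1+\theta qt)\Big(\langle v,v'\rangle+\frac s2\big(\langle v,u'\rangle+\langle u,v'\rangle\big)^2\Big)\Big]-\frac\theta q(V_++V_-).$$
The symmetry $u'\mapsto-u'$ gives $\mathbb E[t\langle v,u'\rangle^2]=0$. Lemma A.2 then yields
$$\widetilde H\ge\Big(\frac{s(1-\rho)}d-\frac{1+\rho}q\Big)V_-+\Big[\Big(\frac sd-\frac1q\Big)V_+-\rho Q+s\theta T\Big],\tag{7}$$
where
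$$T=\mathbb E\big[qt\,\langle v,u'\rangle\langle u,v'\rangle\big].$$
The coefficient of $V_-$ is at least $\rho(1/2-K/q)>0$. The square bracket in (7) is a quadratic form in $v^+$ alone. It suffices to prove that it is positive when $V_+=1$.

*Step 2: Fourier expansion.* For a line $\ell$, distinct $x,y\in\ell$, and any point $z$, average over the signs on $\ell$ to define
$$\alpha_\ell(z)=\mathbb E_\sigma[v_z],\qquad \beta_\ell(x,y;z)=\mathbb E_\sigma[\sigma_x\sigma_yv_z].$$
Here $v_z$ is coordinate $z$ of the tangent vector. These are Fourier coefficients of $v^+$. By Bessel's inequality,
$$\sum_{\ell,z}\alpha_\ell(z)^2+\sum_{\ell,\{x,y\},z}\beta_\ell(x,y;z)^2\le\Lambda.\tag{8}$$
Put $h=\Lambda^{-1}\sum_\ell\sum_{z\in\ell}\alpha_\ell(z)^2\in[0,1]$.

The vector $m_a$ is the average of $\alpha_\ell$ over the $Rq$ lines of class $a$. Split $\alpha_\ell$ into its coordinates on and off $\ell$. Only $R$ lines of the class pass through a given point. The Cauchy–Schwarz and triangle inequalities therefore give
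$$Q\le\Big(\sqrt{1-h}+\sqrt{h/q}\Big)^2\le1-h+2\eta.\tag{9}$$

There are $\Lambda Mq$ ordered pairs $(\ell,\ell')$ of lines from different classes. Expanding the two inner products in $T$ gives
$$T=\frac{T_0+2T_1+T_2}{\Lambda Md}.$$
Here, summing over these pairs and writing $x$ for their intersection point,
$$T_0=\sum_{\ell,\ell'}\alpha_\ell(x)\alpha_{\ell'}(x),\qquad T_1=\sum_{\ell,\ell'}\ \sum_{z\in\ell'\setminus x}\alpha_\ell(z)\,\beta_{\ell'}(x,z;x),$$
$$T_2=\sum_{\ell,\ell'}\ \sum_{y\in\ell\setminus x}\ \sum_{z\in\ell'\setminus x}\beta_\ell(x,y;z)\,\beta_{\ell'}(x,z;y).$$

*Step 3: bounding $T_0$ and $T_2$.* Let $G_a(x)$ be the sum of $\alpha_\ell(x)$ over the $R$ lines of class $a$ through $x$. Then
$$T_0=\sum_x\sum_{a\ne b}G_a(x)G_b(x)\ge-\sum_{x,a}G_a(x)^2\ge-R\Lambda h.$$
In $T_2$, the points $x$ and $z$ determine $\ell'$. So each coefficient in (8) occurs at most twice as a first factor and at most twice as a second factor. By Cauchy–Schwarz, $|T_2|\le2\Lambda$.

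*Step 4: bounding $T_1$.* Multiplying the tangency condition $\sum_{x\in\ell'}\sigma_xv_x=0$ by $\sigma_z$ and averaging gives
$$\sum_{x\in\ell'\setminus z}\beta_{\ell'}(x,z;x)=-\alpha_{\ell'}(z)\qquad(z\in\ell').\tag{10}$$

For a class $b$ and a point $z$, let $F_{b,z}(x)$ be the sum of $\alpha_\ell(z)$ over the lines $\ell\ni x$ outside class $b$. Let $\overline F_{b,z}$ be its mean over $x\in\mathbb F_q^2$. Put $N_z=\sum_\ell\alpha_\ell(z)^2$, so that $\sum_zN_z\le\Lambda$.

The function $F_{b,z}$ is a sum of $M$ functions, each constant along the lines of a different direction. After centering, these functions are orthogonal on the plane. Consequently,
$$\sum_x\big(F_{b,z}(x)-\overline F_{b,z}\big)^2\le qN_z.$$
Also, $\overline F_{b,z}$ is $1/q$ times a sum of $Mq$ coefficients $\alpha_\ell(z)$. Hence $\overline F_{b,z}^{\,2}\le(M/q)N_z\le N_z$.

Writing $b$ for the class of $\ell'$ and using (10), we get
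$$T_1=\sum_{\ell'}\sum_{\substack{x,z\in\ell'\\x\ne z}}\beta_{\ell'}(x,z;x)\big(F_{b,z}(x)-\overline F_{b,z}\big)-\sum_{\ell'}\sum_{z\in\ell'}\alpha_{\ell'}(z)\,\overline F_{b,z}.$$
In the first sum, each coefficient in (8) and each triple $(b,z,x)$ occurs at most once. Its absolute value is thus at most $\sqrt\Lambda\sqrt{Kq\Lambda}$. At most $q$ of our lines pass through any point, so the second sum has absolute value at most $\sqrt\Lambda\sqrt{q\Lambda}$. Hence $|T_1|\le2\Lambda\sqrt{Kq}$.

*Step 5: conclusion.* Since $R/M=\rho$ and $(4\sqrt{Kq}+2)/M\le10\eta$, Steps 3 and 4 give
$$T\ge-(\rho h+10\eta)/d.$$
Note that $1-\rho h-10\eta>0$ and $1/(\rho q)\le\eta$. By (9), the square bracket in (7), divided by $\rho$, is at least
$$(1+25\eta)(1-\rho h-10\eta)-\eta-(1-h+2\eta)\ \ge\ 2\eta+h(1-2\rho)\ >\ 0.$$
Here we used $1+25\eta\le2$. ∎

**Proof of (c).** Let $g_1,\dots,g_K$ be a regular simplex of unit vectors in $\mathbb R^{K-1}$. Give class $a$ a group of $N$ features at $g_a$ and one stray feature at $-g_a$. For each of these features, the left side of (2) is a multiple of $\sum_{b\ne a}g_b=-g_a$. So the configuration is critical.

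Adding an infinitesimal rotation to $v$ does not change $H(v)$. We may therefore assume that the restriction of $v$ to the groups is orthogonal to rotations. Put
$$A^2=\frac1N\sum_{\text{groups}}\|v_i\|^2,\qquad B^2=\sum_{\text{strays}}\|v_i\|^2.$$
Below, $c$ and $C$ are positive constants that depend only on $K$.

Let $m_a$ be the mean of $v$ over group $a$. The pairs between groups contribute to $H$ at least
$$e^{-\rho}\Big[\frac{N^2}2\sum_{a\ne b}\big(\langle m_a,g_b\rangle+\langle g_a,m_b\rangle\big)^2+N\sum_{\text{groups}}\|v_i-m_{y_i}\|^2\Big].$$
The first sum vanishes only if $(m_a)$ preserves the Gram matrix of the $g_a$ to first order. Since the $g_a$ span the space, $(m_a)$ must then be an infinitesimal rotation, and hence zero by our assumption. This contribution is therefore at least $cN^2A^2$.

A stray feature $-g_a$ has inner product $\rho$ with every other group. In its pairs with those groups, the terms quadratic in its tangent vector $v$ sum to
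$$Ne^\rho\Big[\sum_{b\ne a}\langle v,g_b\rangle^2-\|v\|^2\Big]=Ne^\rho\rho\,\|v\|^2,$$
because $\sum_bg_bg_b^\top=(1+\rho)I$ and $v\perp g_a$. Bounding all remaining terms by Cauchy–Schwarz gives
$$H(v)\ge cN^2A^2+cNB^2-C\big(NAB+NA^2+B^2\big).$$
Since $2NAB\le N^{-1/2}(N^2A^2+NB^2)$, this is positive for all nonzero $v$ once $N$ is large. ∎

### 5. Proving Proposition IV.2

Place classes 1 and 2 at $e_1$, and class 3 at $(0,1,\dots,1)/\sqrt{d-1}$. This is not globally optimal, because placing the classes at $e_1,e_2,e_3$ lowers the objective.

Consider nearby nonnegative unit features. For an example in class 1 or 2, let $\delta_i$ be the norm of its last $d-1$ coordinates. For an example in class 3, let $\delta_i$ be its first coordinate.

A negative pair involving class 3 originally has inner product 0. By nonnegativity, it now has $t_{ij}\ge c(\delta_i+\delta_j)$ for some $c>0$ depending on $d$. A pair between classes 1 and 2 originally has inner product 1, and now has $t_{ij}\ge1-\delta_i^2-\delta_j^2$.

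Thus, for some constants $c',C'>0$, the objective changes by at least
$$c'\sum_i\delta_i-C'\sum_i\delta_i^2,$$
which is nonnegative in a sufficiently small neighborhood. ∎
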